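# A Short Proof that Configurable MDPs Are NP-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the complexity of *configurable Markov decision processes*, in which the transition function is chosen together with the policy. Silva, Farina, Melo, and Veloso (2019) proved that this problem is NP-hard even when changing the world costs nothing. We give a simpler proof. An agent draws random vertices of a graph and fails if two consecutive draws are adjacent. If no vertex may have probability above $1/k$, failure can be avoided exactly when the graph has an independent set of size $k$. The proof needs no gadgets, no rounding and no computation of a value function. We also show that the same reduction gives hardness of approximation, and hardness under budgets on the change to the world.

## 1 Introduction

A planner usually treats the dynamics of its environment as given. In a configurable Markov decision process it may first select them from a set of valid alternatives. Metelli, Mutti, and Restelli (2018) study mixtures of finitely many worlds, while Silva, Melo, and Veloso (2018) allow general parameterizations and charge for departing from the original world.

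The basic hardness theorem for this model is due to Silva et al. (2019): finding the best world is NP-hard, even with zero cost. Their proof builds a gadget for each clause of a 3-SAT formula and converts continuous parameters back into truth values. The theorem also follows from results on other models. The one closest to our work is by Banijamali et al. (2018), who build a Markov chain from a graph, compute its value as a quadratic form, and apply the theorem of Motzkin and Straus (1965).

We contribute a proof that needs none of these steps. We use a chain much like that of Banijamali et al., but cap the probability of each vertex at $1/k$. It then matters only *which* vertices have positive probability: avoiding failure makes this set independent, and the cap makes it large. The only outside result we use is the NP-hardness of INDEPENDENT-SET.

## 2 Preliminaries

This section fixes the notation and states the problem, following Silva et al. (2019).

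### Markov Decision Processes

An MDP $(\mathcal X,\mathcal A,P,r,\gamma,\mu_0)$ consists of finite sets of states and actions, transition probabilities $P(y\mid x,a)$, rewards $r(x,a)$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\mu_0$. We call $P$ a *world*. Its value is the return of its best policy,

$$
J(P)=\max_\pi\ \mathbb E_{P,\pi}\left[\sum_{t=0}^\infty\gamma^t\,r(x_t,a_t)\right],\qquad x_0\sim\mu_0 .
$$

When there is one action there is one policy, and we omit both from the notation.

### Configurable MDPs

A configurable MDP adds a set $\mathcal P$ of valid worlds, and a cost $C(P)$ for replacing the original world $P_0$ by $P$.

**Problem 1.** *The input is an MDP $(\mathcal X,\mathcal A,P_0,r,\gamma,\mu_0)$, a set $\mathcal P$ of valid worlds, a cost function $C$ and a threshold $b$. Decide whether some $P\in\mathcal P$ satisfies $J(P)-C(P)\ge b$.*

The formulation does not prescribe how $\mathcal P$ is described. In our reduction, as in that of Silva et al., it is a convex polytope given by an explicit list of linear constraints. In particular, it is easy to test whether a world is valid.

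## 3 Hardness

We first prove the theorem, and then observe that the same instances are hard to solve approximately.

### Computational Complexity

An instance of INDEPENDENT-SET is a simple undirected graph $G$ with a set $U$ of $n$ vertices, and an integer $1\le k\le n$. The question is whether $G$ has $k$ pairwise non-adjacent vertices. This is CLIQUE in the complement graph, and is NP-complete (Karp 1972).

**Theorem 1** (Silva et al. 2019). *Problem 1 is NP-hard, even when $C\equiv0$. This holds with one action, rewards in $\{0,-1\}$, threshold $b=0$, and any fixed rational $\gamma\in(0,1)$.*

*Proof.* Given $(G,k)$, take as states the vertices of $G$, an initial state $s_0$ adjacent to no vertex, and an absorbing state $s_{\rm fail}$. The reward is $-1$ at $s_{\rm fail}$ and $0$ elsewhere. A probability distribution $\theta$ on $U$ defines a world $P_\theta$ by one rule, used at every state except $s_{\rm fail}$:

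> Draw a vertex $v$ from $\theta$. If $v$ is adjacent to the current state, move to $s_{\rm fail}$. Otherwise, move to $v$.

Let $\mathcal P=\{P_\theta:\theta_v\le 1/k\text{ for all }v\in U\}$, and let $P_0$ be the world with $\theta$ uniform on $U$. This takes polynomial time. Since $\gamma>0$, we have $J(P_\theta)\ge0$ exactly when $s_{\rm fail}$ is reached with probability zero. We claim that $G$ has an independent set of size $k$ if and only if some valid world has this property.

($\Rightarrow$) Let $\theta$ be uniform on an independent set of size $k$. Then $P_\theta$ is valid, and no two draws are adjacent, so the agent never fails.

($\Leftarrow$) Let $P_\theta$ be valid, with failure probability zero. The support $\{v:\theta_v>0\}$ is independent, because two adjacent vertices in it would be the first two draws with positive probability. It has at least $k$ elements, because the $\theta_v$ sum to $1$ and each is at most $1/k$. $\square$

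For illustration, let $G$ be the path with edges $\{1,2\}$ and $\{2,3\}$. With the states ordered $s_0,1,2,3,s_{\rm fail}$,

$$
\mathbf P_\theta=
\begin{pmatrix}
0&\theta_1&\theta_2&\theta_3&0\\
0&\theta_1&0&\theta_3&\theta_2\\
0&0&\theta_2&0&\theta_1+\theta_3\\
0&\theta_1&0&\theta_3&\theta_2\\
0&0&0&0&1
\end{pmatrix}.
$$

For $k=2$, the only valid world of value $0$ has $\theta=(\tfrac12,0,\tfrac12)$.

For any graph, $\theta_v=P_\theta(v\mid s_0)$, and every other entry of $P_\theta$ is a constant or a sum of these. Hence $\mathcal P$ is defined by $O(n^2)$ linear constraints on the entries of $P$, with integer coefficients of magnitude at most $n$. The entries of $P_0$ are multiples of $1/n$, so the problem is NP-hard in the strong sense. The theorem also covers every class of costs that contains zero, such as the constant, linear or polynomial ones.

### Practical Complexity

Numerical methods return nearly optimal worlds, which may leave a small probability on every vertex. Such a world still reveals an independent set.

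**Proposition 2.** *In the instance above, suppose that $P_\theta$ is valid and $J(P_\theta)>-\gamma^2/n^4$. Then $H=\{v:\theta_v\ge1/n^2\}$ is an independent set with at least $k$ vertices.*

*Proof.* If $u,v\in H$ were adjacent, the agent would be in $s_{\rm fail}$ at time $2$ with probability at least $\theta_u\theta_v\ge1/n^4$. This would give $J(P_\theta)\le-\gamma^2/n^4$, so $H$ is independent. The vertices outside $H$ have total probability less than $1/n\le1/k$. Therefore

$$
\frac{|H|}{k}\ \ge\ \sum_{v\in H}\theta_v\ >\ 1-\frac1k ,
$$

and $|H|\ge k$. $\square$

When $G$ has an independent set of size $k$, the optimal value is $0$. It is therefore NP-hard even to find a valid world whose value falls short of the optimum by less than $\gamma^2/n^4$.

## 4 Analysis on Parameterizations

Silva et al. distinguish *local* parameterizations, which control individual transition probabilities, from *global* ones, which mix given worlds. Their theorem leaves this choice open. Their hard instances are local, with parameters in a cube. Ours are global:

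$$
P_\theta=\sum_{v\in U}\theta_vP_v ,
$$

where $P_v$ is the deterministic world in which every draw is $v$.

Our proof uses only two properties of the set of allowed distributions $\theta$:

1. It contains the uniform distribution on every set of $k$ vertices.
2. Each of its members has at least $k$ vertices in its support.

The cap can therefore be replaced by a budget on the distance from the original parameters $\theta^0=(1/n,\dots,1/n)$.

**Corollary 3.** *The reduction remains correct if the constraints $\theta_v\le1/k$ are replaced by either one of*

$$
\|\theta-\theta^0\|_1\le2\left(1-\frac kn\right),
\qquad\qquad
\|\theta-\theta^0\|_2^2\le\frac1k-\frac1n .
$$

*Proof.* Suppose that the support of $\theta$ has $j$ vertices. Relative to $\theta^0$, the vertices outside the support lose total mass $1-j/n$, and those inside gain the same total. Thus $\|\theta-\theta^0\|_1\ge2(1-j/n)$. By the Cauchy–Schwarz inequality, $\|\theta-\theta^0\|_2^2=\sum_v\theta_v^2-1/n\ge1/j-1/n$. Both bounds are equalities when $\theta$ is uniform on its support, which gives property 1. Both decrease strictly in $j$, which gives property 2. $\square$

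## 5 Related Work

The original proof of Theorem 1 (Silva et al. 2019) adapts a reduction of Bagnell, Ng, and Schneider (2001) for robust MDPs. It creates four states per clause, with transitions that depend on the sign and position of each literal. Its converse direction finds a parameter in $\{0,1\}$ in each clause, and then assigns truth values to the parameters that remain fractional. We keep its failure state and zero threshold. One rule replaces the gadgets and their cases, and no parameter has to be shown integral, since the support of any world of value zero is already a solution. Chonev (2017) also reduces from 3-SAT, for qualitative reachability in interval Markov chains with tied transition probabilities.

Our chain comes from work on restricted policy classes. Vlassis, Littman, and Barber (2012) reduce INDEPENDENT-SET to the optimization of a blind controller, which draws each successive vertex from one distribution. Banijamali et al. (2018) treat mixtures of policies, using a chain that draws two vertices and pays a penalty if they are equal or adjacent. A mixture of policies induces a mixture of worlds, so their result already implies NP-hardness of Problem 1 with zero cost, and it does so on the whole simplex. Both papers compute the value exactly and then rely on the identity of Motzkin and Straus (1965),

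$$
\min_\theta\ \theta^\top(\mathbf I+\mathbf A)\,\theta=\frac1{\alpha(G)},
$$

where $\theta$ ranges over distributions on $U$, $\mathbf A$ is the adjacency matrix, and $\alpha(G)$ is the independence number. The idea of testing random vertices for adjacency belongs to these papers. Our change is to drop the penalty for equal draws and impose the cap, which makes both the computation and the identity unnecessary. The cap is itself a familiar device. It is the usual relaxation of a cardinality constraint, and bounds on individual probabilities force large supports in clique reductions for equilibrium problems (Gilboa and Zemel 1989).

Other routes to the theorem pass through robust MDPs. With one action, finding the worst world is the same as finding the best world for the negated rewards. Wiesemann, Kuhn, and Rustem (2013) reduce from 0/1 integer programming, placing the linear constraints in the uncertainty set and using the chain to penalize fractional coordinates. Grand-Clément (2026) presents a reduction from Hamiltonian cycle, over the doubly stochastic matrices supported on a graph. Reductions of this kind must show that a good point of a continuous relaxation yields an integral one. In ours, this step is just taking the support.

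Finally, longer arguments give finer classifications. Winkler et al. (2019) show that reachability with non-strict thresholds in parametric Markov chains is complete for the existential theory of the reals. Suilen and Pérez (2026) show that policy evaluation in non-rectangular robust MDPs is complete for the universal theory. We use neither result.

## 6 Conclusion

We gave a short proof that solving a configurable MDP is NP-hard, even with zero cost and a single action. It rests on two observations: random vertices are never adjacent exactly when their support is independent, and probabilities of at most $1/k$ need at least $k$ vertices to sum to one. The same reduction shows that the problem stays hard at inverse-polynomial accuracy, and under $\ell_1$ or $\ell_2$ budgets on the parameters.
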